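# A Dimension Hierarchy for Differential Ghosts in Uniform Substitution Calculi

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a lower bound for the uniform substitution calculus of *differential dynamic logic* (dL): its differential ghost axiom becomes strictly stronger with every additional ghost dimension. For each $k\ge1$, an explicit linear system of $k+1$ equations with coefficients $0,1,t$ cannot be proved to have a solution of duration 1 from linear ghosts of dimension at most $k$ and bounded nonlinear ghosts of dimension less than $k$. This holds even with the axioms for uniqueness, local existence and real induction in all dimensions, and with all valid discrete formulas as axioms. Likewise, linear ghosts of all dimensions do not derive scalar nonlinear ghosts.

More generally, the vectorial ghost axiom follows from no finite list of valid axioms that each mention at most one uninterpreted system of arbitrary dimension, provided that this system has no inputs and its state changes only by following it. The number one is optimal. Finitely many axioms, one of which mentions two such systems, derive linear ghosts, bounded ghosts and differential adjoints for all polynomial differential equations.

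## 1 Introduction

*Differential dynamic logic* (dL) specifies and verifies hybrid systems. Platzer's *uniform substitution calculus* [9, 10] presents it by finitely many concrete axioms, so that a prover need not trust any code that generates axioms. The differential equation axioms in [9] are written for a single equation, with the remark that they generalize to vectors. For most of them this is harmless. They never look inside the system $x'=f(x)$, which can therefore be represented by one uninterpreted symbol [1]. The *differential ghost* axiom is different. It adds equations $y'=a(x)y+b(x)$, and the dimension of $y$ is a second parameter, which is visible in the shape of the axiom.

There is reason to hope that scalar ghosts suffice. Platzer and Tan first proved completeness for algebraic invariants with vectorial ghosts [11] and then reduced them to scalar ones [12]. Existence proofs, however, use bounded ghosts of arbitrary dimension [17], which also belong to the axiomatization behind recent completeness results for liveness [14]. These results do not say whether higher dimensions are necessary. The earlier separations for cuts and ghosts [8] compare restricted sets of invariance rules.

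This paper shows that no bound on the ghost dimension is enough. For $n\ge2$ and $y=(y_0,\dots,y_{n-1})$, define the matrix $A_n(t)$ and the formula $\mathrm{Ex}_n$ by

$$
(A_n(t)y)_i=t\sum_{j<i}y_j+\sum_{j>i}y_j,
$$

$$
\mathrm{Ex}_n\ \equiv\ t=-1\land y=(1,0,\dots,0)\to\langle t'=1,\ y'=A_n(t)y\rangle\,t\ge0 .
$$

The case $n=2$ is Airy's equation. The formula is valid and follows from one $n$-dimensional linear ghost. The results are as follows.

1. $\mathrm{Ex}_{k+1}$ has no proof from linear ghosts of dimension at most $k$ and bounded ghosts of dimension less than $k$, even with uniqueness, local existence, real induction and the large stock of further axioms in Def. 2. With linear ghosts of all dimensions instead, a liveness property of $x'=x^3-x^2$ remains unprovable (Theorem 8).
2. No finite list of valid axioms proves all $\mathrm{Ex}_n$, even if each may mention one uninterpreted system of arbitrary dimension in the sense of Def. 1 (Corollary 9).
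3. With two uninterpreted systems, a finite list derives the polynomial instances of the linear and bounded ghost axioms in all dimensions (Theorem 10).

The differential adjoint axiom of [12] in unbounded dimension is not granted in the lower bound, and it cannot be. It is itself unprovable, and adding it restores all polynomial ghosts (Corollary 11).

The algebraic background is that a linear equation with a large Galois group cannot be solved by equations of much lower order. This is due to Singer [16] and Nguyen [6] for linear auxiliary equations and to Freitag, Jimenez and Nagloo [2] for nonlinear ones. Katz [4] computed Galois groups of Airy-type equations.

Unsolvability alone does not give unprovability, because the local existence axiom supplies short solutions of *every* system. A countermodel has to stop solutions at isolated times, and these times must be compatible with time shifts and with adding or removing ghosts. Section 3 shows that any such choice of times yields a model of the calculus. Section 4 obtains the times from the algebraic independence of the time translates of one equation. Section 5 gives the matching upper bound.

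## 2 Differential Dynamic Logic with Systems

### 2.1 Syntax and Semantics

Terms, formulas, hybrid programs, interpretations and the uniform substitution rule US are those of [9], over countably infinitely many variables. Tests and evolution domains may be arbitrary formulas. The expression $p(\bar x)$ in the axioms of [9] is read as $C(\mathit{true})$ for a quantifier symbol $C$, so US can replace it by any formula.

Differential equations may be *systems* $x_1'=\theta_1,\dots,x_m'=\theta_m\,\&\,\psi$ with distinct variables $x_i$. The order of the equations is immaterial. Systems are explicit: no $x_i'$ is free in any $\theta_j$. A *run* of duration $r\ge0$ follows the solution on $[0,r]$ and satisfies $\psi$ throughout. Along it, $x_i'$ has the value of $\theta_i$ and all other variables are fixed. *Valid* refers to this standard semantics.

### 2.2 Vectorial Axioms

Figure 1 lists linear ghosts [9, 11], bounded ghosts [17], and the axioms for uniqueness, local existence, real induction and differential adjoints [12].

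$$
\begin{array}{ll}
\mathrm{DG}_n & [x'=f(x)\,\&\,q(x)]p(x)\leftrightarrow\exists y\,[x'=f(x),y'=a(x)y+b(x)\,\&\,q(x)]p(x)\\[4pt]
\mathrm{BDG}_n & [x'=f(x),y'=g(x,y)\,\&\,q(x)]\,\|y\|^2\le e(x)\\
&\quad\to\big([x'=f(x)\,\&\,q(x)]p(x)\leftrightarrow[x'=f(x),y'=g(x,y)\,\&\,q(x)]p(x)\big)\\[4pt]
\mathrm{Uniq} & \langle x'=f(x)\,\&\,q_1(x)\land q_2(x)\rangle p(x)\\
&\quad\leftrightarrow\langle x'=f(x)\,\&\,q_1(x)\rangle p(x)\land\langle x'=f(x)\,\&\,q_2(x)\rangle p(x)\\[4pt]
\mathrm{Cont} & x=y\to\big(\langle x'=f(x)\,\&\,e(x)>0\rangle x\ne y\leftrightarrow e(x)>0\big)\\[4pt]
\mathrm{RI} & [x'=f(x)]p(x)\leftrightarrow\forall y\,[x'=f(x)\,\&\,p(x)\lor x=y]\\
&\quad\big(x=y\to p(x)\land\langle x'=f(x)\,\&\,p(x)\lor x=y\rangle x\ne y\big)\\[4pt]
\mathrm{Dadj}_n & \langle x'=f(x)\,\&\,q(x)\rangle x=y\leftrightarrow\langle y'=-f(y)\,\&\,q(y)\rangle y=x
\end{array}
$$

**Figure 1.** Vectorial axioms. The index $n$ is the dimension of $y$. In the ghost axioms, $x$ has any dimension. In Cont and RI, the system contains a clock $x_1'=1$.

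The next definition describes axioms that treat a system as a black box.

**Definition 1 (Template).** A *template* is a formula that may use, besides scalar variables, a vector symbol $\mathbf x$ in the following ways only:

1. $\mathbf x$ and $\mathbf x'$ may fill designated argument places of uninterpreted function and predicate symbols.
2. A system may contain one equation $\mathbf x'=\mathbf f(\mathbf x)$.
3. $\mathbf x':=\mathbf f(\mathbf x)$ may be used as a program.

Here $\mathbf f$ ranges over *field symbols*, which occur nowhere else. The *rank* of a template is the number of different field symbols in it. For $m\ge1$, the *instance* $\phi^m$ of a template $\phi$ replaces $\mathbf x$ by $m$ new variables and each field symbol by $m$ new function symbols. A template is *valid* if all its instances are. Adopting a template means adopting all its instances as axioms.

Ordinary formulas are templates of rank 0. The vectorial forms of DW, DC, DE and DI from [9] are valid templates of rank 1. So are Uniq and, for each fixed $n$, the axioms $\mathrm{DG}_n$ and $\mathrm{BDG}_n$.

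A block of equations for variables $y$ is *affine* if it has the form $y'=By+b$, where the terms in $B$ and $b$ do not mention $y$. For an integer $k\ge1$, a block is *$k$-small* if it has fewer than $k$ equations, or is affine and has at most $k$ equations. The additional index $k=\mathrm{lin}$ is also allowed: a block is *lin-small* if it is affine, whatever its size.

A template is *$k$-triangular* if the scalar equations of each of its systems can be arranged in a sequence of $k$-small blocks, none of which mentions the variables of a later block. The number of blocks is not limited.

**Definition 2 (Calculi).** For $k\in\{1,2,\dots\}\cup\{\mathrm{lin}\}$, the axioms of $\mathsf{dL}_k$ are:

- (a) all valid $k$-triangular templates of rank at most 1;
- (b) Cont and RI in all dimensions;
- (c) all valid formulas $\phi\to[\alpha]\psi$ in which $\phi$, $\psi$ and the tests and domains of $\alpha$ contain no modalities.

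Its rules are US, variable renaming, and the rules MP, $\forall$, G, CT, CQ, CE of [9], applied to arbitrary formulas and terms.

Every $\mathsf{dL}_k$ contains the calculus of [9], Uniq, and all valid formulas without differential equations. For integer $k$ it contains $\mathrm{DG}_n$ for $n\le k$ and $\mathrm{BDG}_n$ for $n<k$. The calculus $\mathsf{dL}_{\mathrm{lin}}$ contains every $\mathrm{DG}_n$.

## 3 Truncated Semantics

### 3.1 Markings

A *curve* is a solution $\gamma:J\to\mathbb R^m$, with $m\ge0$, of an autonomous polynomial system with real coefficients on a nonempty open interval $J$.

**Definition 3 (Marking).** A *$k$-marking* assigns to each curve $\gamma$ a finite set $M(\gamma)\subseteq J$ of *marked times* such that:

- **(M1)** $M(\gamma|_{J_0})=M(\gamma)\cap J_0$ for open subintervals $J_0$, and $M(\gamma(\cdot+c))=M(\gamma)-c$ for $c\in\mathbb R$. Permuting coordinates does not change $M(\gamma)$.
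- **(M2)** $M(\gamma)=\emptyset$ if $m=0$.
- **(M3)** $M(\gamma,\eta)=M(\gamma)$ if $\eta$ solves a $k$-small polynomial block $\eta'=g(\gamma,\eta)$ on $J$.

Fix a $k$-marking. For a polynomial vector field $f$ and a point $u$, let $\gamma$ be the maximal solution with $\gamma(0)=u$. Let $T_f(u)>0$ be its first positive marked time, or $\infty$ if there is none. By (M1),

$$
T_f(\gamma(s))=T_f(u)-s\qquad\text{for all } s \text{ in the domain of }\gamma\text{ with }0\le s<T_f(u).\tag{1}
$$

In the manner of Henkin's general models [3], only some interpretations will be used. An interpretation is *polynomial* if it interprets every function symbol by a real polynomial. Its other symbols are unrestricted. In such an interpretation, a system $x'=\theta$ and a state $\nu$ determine a polynomial vector field $f$, obtained by fixing all other variables at their values in $\nu$.

**Definition 4 (Truncated semantics).** The *truncated semantics* is defined for polynomial interpretations by the standard clauses, except that a system has only those runs from $\nu$ whose duration is less than $T_f(\nu(x))$. A formula is *$M$-valid* if it holds in this semantics in all polynomial interpretations and all states.

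Thus a run may start at a marked time but never arrive at one.

### 3.2 Correctness of Uniform Substitutions

**Lemma 1 (Rules).** *The rules of $\mathsf{dL}_k$ preserve $M$-validity.*

*Proof.* Renaming is sound because markings do not refer to variable names. The remaining rules other than US only need that the semantics is compositional and that programs denote relations.

The soundness proof for US in [9, §2.4, §3] consists of the bound effect lemma, the coincidence lemmas and the substitution lemmas. The last of these say that $\sigma(\phi)$ has the same value in $I,\nu$ as $\phi$ has in $\sigma^*_\nu I,\nu$, where $\sigma^*_\nu I$ is the adjoint interpretation, and likewise for terms and programs. Form adjoints with the truncated semantics. Two points need checking.

First, $\sigma^*_\nu I$ is polynomial if $I$ is. It interprets $f$ by the value of the term $\sigma f(\cdot)$ at $\nu$, as a function of the placeholders. Sums, products, compositions and partial derivatives of polynomials are polynomials.

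Second, the inductive cases for systems must still hold. Bound effect is clear. In the coincidence and substitution lemmas, the two sides being compared have the same initial value of $x$. They also give the same values to the right-hand sides and to the domain, for all values of $x,x'$. This follows from the induction hypothesis, using agreement on free variables in the first lemma and $\{x,x'\}$-admissibility in the second. Hence both sides have the same vector field and the same bound $T_f$, and so admit the same solutions. All other cases are unchanged. ∎

### 3.3 Soundness

A template of rank 1 cannot detect truncation, because a hidden coordinate that blows up at the marked time would have the same effect.

**Lemma 2 (Hidden blow-up).** *Every instance of a valid $k$-triangular template of rank at most 1 is $M$-valid.*

*Proof.* By (M2) and (M3), systems that consist only of the scalar blocks have no marked times. Both semantics therefore agree on templates of rank 0.

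Let $\phi$ have rank 1. Let $I$ be a polynomial interpretation for $\phi^m$, where $\mathbf x$ is instantiated by $x$, and let $f$ be the vector field interpreting $\mathbf f$. Enlarge the set of variables by $w$ and $w'$, which does not affect validity. Let $\pi$ be the map on states that forgets them, and put

$$
Z=\{\mu:\ \mu(w)=1/T_f(\mu(x))\},\qquad\text{where }1/\infty=0 .
$$

Then $\pi$ maps $Z$ onto the set of original states.

Consider $\phi^{m+1}$ with $\mathbf x=(x,w)$ in the following interpretation $\tilde I$. The symbol $\mathbf f$ denotes $(f(x),w^2)$. The other function and predicate symbols are as in $I$ and ignore the arguments $w,w'$. For program constants and quantifier symbols, put

$$
\tilde I(a)=\{(\mu,\omega)\in Z^2:(\pi\mu,\pi\omega)\in I(a)\},\qquad
\tilde I(C)(X)=\pi^{-1}\big(I(C)(\pi(X\cap Z))\big).
$$

Evaluate $(m+1)$-instances in the standard semantics for $\tilde I$, and $m$-instances in the truncated semantics for $I$. Corresponding terms, including differentials, have the same values at $\mu$ and $\pi\mu$. A simultaneous induction on the subformulas $\psi$ and subprograms $\alpha$ of $\phi$ shows that, for all $\mu\in Z$:

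- $\psi^{m+1}$ holds at $\mu$ iff $\psi^m$ holds at $\pi\mu$;
- the $\alpha^{m+1}$-successors of $\mu$ lie in $Z$, and their projections are exactly the $\alpha^m$-successors of $\pi\mu$.

Quantifiers and assignments change neither $x$ nor $w$, so they preserve $Z$. The cases of $a$ and $C$ hold by the definition of $\tilde I$. Atomic formulas, connectives, modalities, tests, choices, compositions and loops are immediate. Systems without the equation for $\mathbf x$ have no marked times and leave $x,w$ fixed.

Now consider a system containing $\mathbf x'=\mathbf f(\mathbf x)$, and let $T=T_f(\mu(x))$. By (M1) and (M3), a solution of its $m$-instance on $[0,r]$ survives truncation iff $r<T$. The $(m+1)$-instance has the additional equation $w'=w^2$ with $w(0)=1/T$. Its solution is $w(s)=1/(T-s)$, or $0$ if $T=\infty$. This solution exists on $[0,r]$ iff $r<T$, and by (1) all intermediate states lie in $Z$. The domain constraints agree in those states by the induction hypothesis. This completes the induction.

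Since $\phi^{m+1}$ is valid, $\phi^m$ holds in all states. ∎

**Theorem 3 (Soundness).** *For every $k$-marking $M$, all theorems of $\mathsf{dL}_k$ are $M$-valid.*

*Proof.* Lemmas 1 and 2 cover the rules and the axioms (a). For (c), truncation leaves formulas without modalities unchanged and only removes transitions of $\alpha$.

For (b), let $\gamma$ be the maximal solution from the current state. Disregarding domains, the permitted durations form an interval $[0,T)$ with $T>0$. By (1), those from $\gamma(s)$ form $[0,T-s)$. Because of the clock, every run of positive duration changes $x$. Cont follows by continuity of $e$.

If the left side of RI holds, then $p(\gamma(s))$ holds for all $s<T$. Every reachable state can be continued for a positive time within $p$, so the right side holds.

Conversely, assume the right side of RI, and suppose that $p$ fails somewhere on $[0,T)$. Let $s$ be the infimum of the times at which it fails, and choose $y=\gamma(s)$. The run of duration $s$ respects the domain $p(x)\lor x=y$. So $p(\gamma(s))$ holds, and some run of duration $\varepsilon>0$ from $\gamma(s)$ respects that domain. The clock excludes $x=y$ after time $s$. Hence $p$ holds on $[s,s+\varepsilon]$, contradicting the choice of $s$. ∎

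## 4 Markings from Differential Algebra

Write $\tau$ for time and put $F=\mathbb C(\tau)$. For a curve $\gamma$ on $J$, fields are formed inside the fraction field of the complex-valued analytic functions on $J$, whose constants are $\mathbb C$. The field $K(\gamma)=F(\gamma_1,\dots,\gamma_m)$ is closed under differentiation.

The following facts of Picard–Vessiot (PV) theory are used [13, Ch. 1]. A PV extension is generated by a fundamental matrix of a linear system and has no new constants. It is unique up to isomorphism. Its Galois group is a linear algebraic group whose dimension is the transcendence degree. The fixed field of the group is the base field, and the fixed field of its identity component is the relative algebraic closure of the base field. Restriction of the group to a PV subextension is surjective.

Suppose that $\eta$ solves an affine block of $j$ equations over $K=K(\gamma)$. Let $\tilde K$ be generated over $K$ by all solutions of this block on $J$. It is a PV extension, for the homogeneous system obtained by adding a constant coordinate. Counting the entries of a fundamental matrix and of one particular solution gives

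$$
K(\gamma,\eta)\subseteq\tilde K,\qquad \operatorname{trdeg}(\tilde K/K)\le j^2+j.\tag{2}
$$

### 4.1 Airy Systems

Fix an integer $k\ge1$, and put $n=k+1$ and $d=n^2-1$. For $s\in\mathbb R$, let $E_s$ be the PV extension of $F$ generated by the solutions of $y'=A_n(\tau-s)y$, which are entire functions. The next proof uses the standard tools of formal monodromy and the exponential torus.

**Lemma 4 (Independence of translates).** *For distinct $s_1,\dots,s_N$, the Galois group $G$ of $E_{s_1}\cdots E_{s_N}$ over $F$ is $\mathrm{SL}_n(\mathbb C)^N$.*

*Proof.* Since $A_n$ has trace 0, the determinants of the fundamental matrices are constant, so $G\subseteq\mathrm{SL}_n^N$. A function that is meromorphic on $\mathbb C$ and algebraic over $F$ is rational. Hence $G$ is connected.

*Formal solutions.* Let $\zeta=e^{2\pi\sqrt{-1}/n}$ and $z=\tau^{1/n}(1-s/\tau)^{1/n}\in\mathbb C((\tau^{-1/n}))$. Since $z^n=\tau-s$, the vector $(1,z,\dots,z^{n-1})$ is an eigenvector of $A_n(\tau-s)$ with eigenvalue $z+\dots+z^{n-1}$. The same holds with $\zeta^jz$ in place of $z$. So the substitution $y=Pu$ with $P=(\zeta^{ij}z^i)_{0\le i,j<n}$ gives

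$$
u'=(\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1})+B)u,\qquad
\lambda_j=\sum_{l=1}^{n-1}\zeta^{jl}z^l .
$$

Here $B=-P^{-1}P'$ is a constant matrix divided by $\tau-s$.

Fix $j$. A vector $u=c\cdot\exp\int\kappa$ with $c_j=1$ is a solution iff

$$
\kappa=\lambda_j+(Bc)_j,\qquad
c_i=\frac{(Bc)_i-(Bc)_j\,c_i-c_i'}{\lambda_j-\lambda_i}\quad(i\ne j).
$$

The denominators have leading term $(\zeta^{-j}-\zeta^{-i})\tau^{(n-1)/n}$. The right-hand sides for the $c_i$ therefore define a contraction of $\mathbb C[[\tau^{-1/n}]]^{n-1}$ in the $\tau^{-1/n}$-adic metric. Its fixed point satisfies $c_i=O(1/\tau)$, and $\kappa=\lambda_j+O(1/\tau)$. Integrating $\kappa$ yields a basis of formal solutions

$$
Y_{s,j}=\hat Y_{s,j}\,\tau^{\beta_{s,j}}e^{Q_{s,j}},\qquad
Q_{s,j}=\sum_{l=1}^{n-1}\zeta^{jl}\Big(\frac{n}{n+l}\tau^{1+l/n}-s\,\tau^{l/n}\Big),
$$

with $\hat Y_{s,j}\in\mathbb C((\tau^{-1/n}))^n$ and $\beta_{s,j}\in\mathbb C$.

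These solutions lie in the universal PV field of $\mathbb C((1/\tau))$, whose constants are $\mathbb C$. This field has the following differential automorphisms over $\mathbb C((1/\tau))$ [13, §3.2]:

- For each homomorphism $\chi$ from the additive group of exponents $Q$ to $\mathbb C^*$, an automorphism $\sigma_\chi$ fixes all powers of $\tau$ and multiplies $e^Q$ by $\chi(Q)$.
- The formal monodromy replaces $\tau^\beta$ by $e^{2\pi\sqrt{-1}\beta}\tau^\beta$, also inside the exponents.

By uniqueness of PV extensions, $G$ may be computed from the formal solutions, so these automorphisms induce elements of $G$. Each $\sigma_\chi$ is diagonal in the basis $(Y_{s,j})$. The monodromy sends $Q_{s,j}$ to $Q_{s,j+1}$, with indices modulo $n$, and hence sends $Y_{s,j}$ to a nonzero multiple of $Y_{s,j+1}$.

*The Lie algebra.* The differences $Q_{s,i}-Q_{s,j}$ with $i\ne j$ are nonzero and pairwise distinct. Indeed, the coefficients of the powers $\tau^{1+l/n}$ determine the vector $(\zeta^{il}-\zeta^{jl})_{0\le l<n}$. This vector determines $(i,j)$ because the matrix $(\zeta^{il})$ is invertible. The coefficient $-s(\zeta^i-\zeta^j)$ of $\tau^{1/n}$ then determines $s$.

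The Lie algebra $\mathfrak g\subseteq\mathfrak{sl}_n^N$ of $G$ is stable under conjugation by all $\sigma_\chi$, and the homomorphisms $\chi$ separate exponents. So $\mathfrak g$ is spanned by diagonal matrices and some of the matrix units $U^s_{ij}:Y_{s,j}\mapsto Y_{s,i}$ with $i\neq j$.

Fix $s$ and $j$. Let $W$ be spanned by $Y_{s,j}$ and those $Y_{s,i}$ for which $U^s_{ij}\in\mathfrak g$. Since $[U^s_{li},U^s_{ij}]=U^s_{lj}$ for $l\ne j$, the space $W$ is $\mathfrak g$-invariant. It is $G$-invariant because $G$ is connected. By the monodromy, it contains every $Y_{s,i}$. Hence $\mathfrak g$ contains all $U^s_{ij}$, and these generate $\mathfrak{sl}_n^N$. ∎

The following fact is classical. A proof is included for completeness.

**Lemma 5 (Subgroups).** *A proper closed subgroup $H$ of $\mathrm{SL}_n(\mathbb C)$ has codimension at least $n-1$.*

*Proof.* Proper closed normal subgroups of $\mathrm{SL}_n$ are finite, so the action on the irreducible variety $X=\mathrm{SL}_n/H$ has finite kernel. The diagonal torus has countably many closed subgroups, and each infinite one fixes only a proper closed subset of $X$. Countably many such subsets do not cover $X$. So some point has a finite stabilizer in the torus, and its orbit has dimension $n-1$. ∎

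**Lemma 6 (Airy marking).** *Mark $s\in J$ for $\gamma$ iff $\operatorname{trdeg}(K(\gamma)E_s/K(\gamma))<d$. This is a $k$-marking.*

*Proof.* Put $K=K(\gamma)$. If $s_1,\dots,s_N$ are distinct marked times, Lemma 4 gives

$$
Nd\le\operatorname{trdeg}(K/F)+\sum_{i=1}^N\operatorname{trdeg}(KE_{s_i}/K)\le m+N(d-1).
$$

So there are at most $m$ marked times, which also proves (M2). Restriction to a subinterval is an embedding of differential fields. A time shift by $c$ is an isomorphism that preserves $F$ and maps $E_s$ onto $E_{s-c}$. This proves (M1).

For (M3), write $E=E_s$. Every finitely generated extension $L$ of $K$ satisfies

$$
\operatorname{trdeg}(KE/K)-\operatorname{trdeg}(L/K)\ \le\ \operatorname{trdeg}(LE/L)\ \le\ \operatorname{trdeg}(KE/K).\tag{3}
$$

By the second inequality, marked times of $\gamma$ are marked for $(\gamma,\eta)$. Now let $s$ be unmarked for $\gamma$, so that $\operatorname{Gal}(KE/K)=\mathrm{SL}_n$.

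If the block has at most $k-1=n-2$ equations, take $L=K(\gamma,\eta)$. By (3), $\operatorname{Gal}(LE/L)$ has codimension at most $n-2$ in $\mathrm{SL}_n$. It equals $\mathrm{SL}_n$ by Lemma 5.

If the block is affine with at most $n-1$ equations, take $L=\tilde K$. Since $L/K$ is a PV extension, $\operatorname{Gal}(LE/L)$ is normal in $\operatorname{Gal}(LE/K)$. The latter group restricts onto $\operatorname{Gal}(KE/K)$, so $\operatorname{Gal}(LE/L)$ is a closed normal subgroup of $\mathrm{SL}_n$. By (2) and (3), its dimension is at least $d-(n^2-n)>0$. Again it equals $\mathrm{SL}_n$.

In both cases $K(\gamma,\eta)\subseteq L$ and $\operatorname{trdeg}(LE/L)=d$. So $s$ is unmarked for $(\gamma,\eta)$. ∎

### 4.2 A Scalar Nonlinear Equation

Rosenlicht [15] proved that, in a differential field with constants $\mathbb C$, distinct nonconstant solutions of $x'=x^3-x^2$ are algebraically independent over $\mathbb C$. Let $\rho:\mathbb R\to(0,1)$ be the solution with $\rho(0)=1/2$. It decreases strictly from 1 to 0, so its translates $\rho_s=\rho(\tau-s)$ are distinct.

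**Lemma 7 (Rosenlicht marking).** *Mark $s\in J$ for $\gamma$ iff $\rho_s$ is algebraic over $K(\gamma)$. This is a lin-marking.*

*Proof.* By Rosenlicht's theorem, there are at most $m+1$ marked times. (M1) holds as in Lemma 6. If one $\rho_s$ were algebraic over $F$, all would be, contradicting their independence. This gives (M2).

For (M3), it suffices to show that if $\rho_s$ is algebraic over $\tilde K$, then it is algebraic over $K$. Let $S$ be the set of nonconstant solutions in an algebraic closure of $\tilde K$. It is finite, because $\tilde K$ has finite transcendence degree over $\mathbb C$. Every differential automorphism of this algebraic closure permutes $S$ and so fixes the coefficients of $\prod_{x\in S}(X-x)$.

All automorphisms over $\tilde K$ are differential, so these coefficients lie in $\tilde K$. Every element of $\operatorname{Gal}(\tilde K/K)$ extends to a differential automorphism of the algebraic closure, so they lie in $K$. ∎

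### 4.3 Incompleteness

**Theorem 8 (Ghost hierarchy).**

1. *For every integer $k\ge1$, the calculus $\mathsf{dL}_k$ proves none of $\mathrm{Ex}_{k+1}$, $\mathrm{DG}_{k+1}$, $\mathrm{BDG}_k$ and $\mathrm{Dadj}_{k+1}$.*
2. *The calculus $\mathsf{dL}_{\mathrm{lin}}$ proves neither $\mathrm{BDG}_1$ nor the valid formula $x=\tfrac23\to\langle x'=x^3-x^2\rangle\,x\le\tfrac12$.*

*The ghost axioms are unprovable already when the original system is one-dimensional.*

*Proof.* By Theorem 3, it suffices to refute each formula in a truncated semantics.

(1) Use the Airy marking with $n=k+1$. Let $y$ solve $y'=A_n(\tau-s)y$ with $y_0$ not identically zero, and put $u_i=y_i/y_0$ for $1\le i\le k$.

Some $u_i$ is transcendental over $F$. Otherwise the connected group $\operatorname{Gal}(E_s/F)=\mathrm{SL}_n$ would fix all $u_i$, and would map $y$ only to $E_s$-multiples of $y$. But it maps $y$ to a solution that is linearly independent of $y$ over $\mathbb C$, and hence over $E_s$.

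Thus $\operatorname{trdeg}(E_s/F(u))<d$. So $s$ is marked for every curve that is defined at $s$ and whose field contains $u_1,\dots,u_k$.

*Existence and linear ghosts.* From the initial state of $\mathrm{Ex}_n$, the clock is $t=\tau-1$, so time 1 is marked. No run reaches $t\ge0$, which refutes $\mathrm{Ex}_n$. It also makes $\exists y\,[t'=1,y'=A_n(t)y]\,t<0$ true at $t=-1$. But $[t'=1]\,t<0$ is false there, since $t'=1$ has no marked times. This refutes $\mathrm{DG}_{k+1}$.

*Bounded ghosts.* Take the solution $y$, as a function of the clock $t$, that equals $(1,0,\dots,0)$ at $t=0$. With $\hat u=(1,u_1,\dots,u_k)$, its ratios solve the $k$ polynomial equations

$$
u_i'=g_i(t,u):=(A_n(t)\hat u)_i-u_i\,(A_n(t)\hat u)_0 .
$$

Choose $\delta>0$ such that $y_0\ne0$ and $\|u\|\le1$ for $-\delta\le t\le0$. From the state $(-\delta,u(-\delta))$, time $\delta$ is marked. In this state, $[t'=1,u'=g(t,u)\,\&\,t\le0](\|u\|^2\le1\land t<0)$ is true and $[t'=1\,\&\,t\le0]\,t<0$ is false. This refutes $\mathrm{BDG}_k$.

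*Adjoints.* For sufficiently small $\delta$, the reversed system has a run from $(0,0)$ to $(-\delta,u(-\delta))$, because it has only finitely many marked times. The forward system has no run in the opposite direction. This refutes $\mathrm{Dadj}_{k+1}$.

(2) Use the Rosenlicht marking. The solution starting at $2/3$ is $\rho_s$ for some $s>0$. It reaches $1/2$ at time $s$, which is marked. This refutes the liveness formula. At $t=0$ and $x=2/3$, the formula $[t'=1,x'=x^3-x^2](x^2\le1\land t<s)$ is true and $[t'=1]\,t<s$ is false. This refutes $\mathrm{BDG}_1$. ∎

**Corollary 9 (No finite axiomatization of rank one).** *Extend the calculus of [9] by the axioms (b) and (c) of Def. 2 and by finitely many valid templates of rank at most 1. Then $\mathrm{Ex}_n$ and $\mathrm{DG}_n$ are unprovable for all sufficiently large $n$.*

*Proof.* The extension is contained in $\mathsf{dL}_k$ as soon as $k$ exceeds the number of scalar equations in each system of the added templates. ∎

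Theorem 8 also shows that none of the calculi $\mathsf{dL}_k$ is complete relative to discrete programs, even $\mathsf{dL}_{\mathrm{lin}}$ with its linear ghosts of all dimensions. The schematic calculus of [7] obtains such completeness from an additional axiom schema for Euler approximations.

## 5 Axioms for Two Differential Equations

The bound on the rank in Corollary 9 is optimal. For formulas $\phi$ in which $t$ is not free, abbreviate

$$
\langle\mathbf f\rangle_r\phi\ \equiv\ \langle t:=0;\ \mathbf x'=\mathbf f(\mathbf x),t'=1\rangle(t=r\land\phi).
$$

Figure 2 uses this abbreviation to state seven templates.

$$
\begin{array}{ll}
\mathrm{Dom}&\langle\mathbf x'=\mathbf f(\mathbf x)\,\&\,q(\mathbf x)\rangle p(\mathbf x)\leftrightarrow\exists r{\ge}0\,\big(\langle\mathbf f\rangle_rp(\mathbf x)\land\forall 0{\le}s{\le}r\,\langle\mathbf f\rangle_sq(\mathbf x)\big)\\[3pt]
\mathrm{Det}&\langle\mathbf f\rangle_rp(\mathbf x)\to\lnot\langle\mathbf f\rangle_r\lnot p(\mathbf x)\\[3pt]
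\mathrm{Val}&\langle\mathbf f\rangle_r\mathit{true}\to\exists a\,\langle\mathbf f\rangle_r\,e(\mathbf x)=a\\[3pt]
\mathrm{Flow}&\big(\langle\mathbf f\rangle_0p(\mathbf x)\leftrightarrow p(\mathbf x)\big)\land\forall r,s{\ge}0\,\big(\langle\mathbf f\rangle_{r+s}p(\mathbf x)\leftrightarrow\langle\mathbf f\rangle_r\langle\mathbf f\rangle_sp(\mathbf x)\big)\\[3pt]
\mathrm{Der}&\langle\mathbf f\rangle_r\big(e(\mathbf x)=a\land(e(\mathbf x))'=b\big)\to\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall s,c\\
&\quad\big(|s-r|<\delta\land\langle\mathbf f\rangle_s\,e(\mathbf x)=c\to|c-a-b(s-r)|\le\varepsilon|s-r|\big)\\[3pt]
\mathrm{Sup}&\exists a\,p(a)\land\exists b\,\forall a\,(p(a)\to a\le b)\to\exists c\,\forall b\,\big(\forall a\,(p(a)\to a\le b)\leftrightarrow c\le b\big)\\[3pt]
\mathrm{Two}&\exists r{>}0\ \langle\mathbf g\rangle_r\langle\mathbf f\rangle_r\,\mathit{true}
\end{array}
$$

**Figure 2.** Templates for the upper bound. Only Two has rank 2.

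These templates are valid. The first four follow from uniqueness, restriction and concatenation of solutions. Der is the chain rule along a solution, and Sup is the completeness of $\mathbb R$. Two says that two systems can be followed one after the other for the same positive time. It holds because both smooth vector fields are bounded on a closed ball around the initial point, so sufficiently short solutions cannot leave that ball.

Let $\mathsf{dL}^+$ be the calculus of [9], including its complete first-order axioms with equality and real arithmetic, extended by Fig. 2, the template DE, and the axiom $[x:=x]p(\bar x)\leftrightarrow p(\bar x)$. A *polynomial instance* of an axiom in Fig. 1 replaces its function symbols by polynomials in their arguments. The coefficients may be function symbols of arity 0.

**Theorem 10 (Finite axiomatization of rank two).** *The calculus $\mathsf{dL}^+$ proves all polynomial instances of $\mathrm{DG}_n$, $\mathrm{BDG}_n$ and $\mathrm{Dadj}_n$, in all dimensions.*

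*Proof.* *Reduction to first-order logic.* For a polynomial system $z'=h(z)$, define

$$
R_h(u,r,v)\ \equiv\ [z_1:=u_1]\cdots[z_m:=u_m]\,\langle h\rangle_r\,z=v .
$$

The axiom for $x:=x$ gives $R_h(z,r,v)\leftrightarrow\langle h\rangle_r\,z=v$. By Det and the modal axiom K, the operator $\langle h\rangle_r$ distributes over conjunctions. Val supplies a value $v_i$ for each coordinate $z_i$, and the vacuity axiom V moves $p(v)$ across the modality. This derives

$$
\langle h\rangle_r\,p(z)\leftrightarrow\exists v\,\big(R_h(z,r,v)\land p(v)\big).\tag{4}
$$

By (4) and Dom, each formula to be proved is provably equivalent to a first-order formula in $p$, $q$ and finitely many $R_h$. The templates and (4) also prove the following first-order statements, for all $u$ and all $r,s\ge0$:

- **(F1)** There is at most one $v$ with $R_h(u,r,v)$, and $R_h(u,0,u)$ holds.
- **(F2)** $R_h(u,r+s,v)\leftrightarrow\exists\tilde v\,(R_h(u,r,\tilde v)\land R_h(\tilde v,s,v))$.
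- **(F3)** The partial function $r\mapsto v$ defined by $R_h(u,r,v)$ has derivative $h(v)$, in the $\varepsilon$–$\delta$ sense relative to its domain.
- **(F4)** $\exists r{>}0\,\exists v,\tilde v\,(R_{-h}(u,r,v)\land R_h(v,r,\tilde v))$, and the same with $h$ and $-h$ exchanged.

Here (F1) and (F2) come from Det and Flow, and (F4) comes from Two. For (F3), use Der with $e(z)=z_i$, together with $(z_i)'=z_i'$ and DE.

Now regard the $R_h$ as predicate symbols. It suffices to verify the translated formulas in every real closed field with predicates satisfying (F1)–(F4) and all first-order instances of Sup. Gödel's completeness theorem then derives them from finitely many of these hypotheses. Rule US replaces the symbols $R_h$ by their definitions, which makes the hypotheses provable. No clash occurs if the auxiliary variables are chosen fresh, because the replacements have no free variables.

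*Uniqueness.* Work in such a structure. By Sup, intervals are definably connected, and continuous definable functions attain their extrema on closed bounded intervals [5]. The mean value theorem follows as usual. Call a definable continuous map on an interval a *solution* of $h$ if it satisfies $\gamma'=h(\gamma)$ in the interior.

Let $\varphi\ge0$ be definable and continuous on $[a,b]$, with $|\varphi'|\le L\varphi$ in the interior and $L(b-a)\le\frac12$. The mean value theorem gives $\max\varphi-\min\varphi\le\frac12\max\varphi$, that is,

$$
\max\varphi\le2\min\varphi.\tag{5}
$$

Two solutions $\gamma,\eta$ on a closed bounded interval are bounded, and polynomials are Lipschitz on bounded boxes. So $\varphi=\|\gamma-\eta\|^2$ satisfies $|\varphi'|\le L\varphi$ for some $L>0$. Its zero set is closed, and it is relatively open by (5). Hence two solutions that agree at one time agree throughout.

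*Continuation.* By (F1) and (F2), the times $r\ge0$ with $\exists v\,R_h(u,r,v)$ form an interval starting at 0. By (F2) and (F4), it has no greatest element. By Sup, it is $[0,T_u)$ for some $0<T_u\le\infty$. By (F3), $R_h$ defines a solution $\gamma_u$ on it. Moreover:

**(P)** Every point $v$ equals $\gamma_u(r)$ for some $u$ and some $r>0$.

Indeed, (F4) gives $r>0$ and $u$ with $R_{-h}(v,r,u)$ and $r<T_u$. Reversing this solution of $-h$ gives a solution of $h$ from $u$ to $v$. It agrees with $\gamma_u$ by uniqueness.

Next, *if $T=T_u$ is finite, then $\gamma_u$ is unbounded.* Otherwise $h(\gamma_u)$ is bounded, so $\gamma_u$ is Lipschitz and, by Sup, has a limit $v$ at $T$. This extends it to a solution on $[0,T]$. By (P), write $v=\gamma_{\tilde u}(r)$ with $r>0$, and put $\delta=\min(r,T)$. Uniqueness gives $\gamma_u(T-\delta)=\gamma_{\tilde u}(r-\delta)$. By (F2) for $\tilde u$, duration $\delta$ is possible from this point. By (F2) for $u$, duration $T$ is then possible from $u$, a contradiction.

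It follows that every solution $\xi$ on an interval $[0,r]$ is a restriction of $\gamma_{\xi(0)}$. For if $T_{\xi(0)}\le r$, then $\gamma_{\xi(0)}$ would agree with $\xi$ on its whole domain and be bounded. So the translation of $\langle z'=h(z)\,\&\,q(z)\rangle p(z)$ says exactly that some solution on an interval $[0,r]$ starts at $z$, stays in $q$ and ends in $p$.

*The axioms.* Dadj follows by reversing time. For the ghost axioms, every solution of the extended system projects to a solution of $f$. Conversely, let $\xi$ be a solution of $f$ on $[0,r]$ that stays in $q$. Given an initial value of $y$, let $(x,y)$ be the solution $\gamma_u$ of the extended system, with domain $[0,T)$. By uniqueness, $x=\xi$ wherever both are defined. It remains to exclude $T\le r$, and for this it suffices to show that $y$ would then be bounded.

For BDG, the premise gives $\|y\|^2\le e(\xi)$, which is bounded on $[0,r]$. For DG, the coefficients $a(\xi)$ and $b(\xi)$ are bounded, so $\varphi=1+\|y\|^2$ satisfies $|\varphi'|\le L\varphi$ for some $L>0$. Choose $T_0\in[0,T)$ with $L(T-T_0)\le\frac12$. Then $\varphi$ is bounded on $[0,T_0]$, and (5) gives $\varphi\le2\varphi(T_0)$ on $[T_0,T)$. ∎

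The same argument shows why Dadj is absent from Def. 2.

**Corollary 11 (Adjoints yield ghosts).** *The calculus $\mathsf{dL}_1$, extended by Dadj in all dimensions, proves all polynomial instances of $\mathrm{DG}_n$ and $\mathrm{BDG}_n$.*

*Proof.* All axioms of $\mathsf{dL}^+$ except Two belong to $\mathsf{dL}_1$, as does $\exists r{>}0\,\langle\mathbf f\rangle_r\mathit{true}$. Apart from this local existence statement, the proof of Theorem 10 used Two only for (P). Dadj gives

$$
\langle z'=h(z),t'=1\rangle(z=v\land t=r)\leftrightarrow\langle v'=-h(v),r'=-1\rangle(v=z\land r=t).
$$

Let $\alpha$ be the system $\mathbf x'=\mathbf f(\mathbf x),r'=-1$. The calculus $\mathsf{dL}_1$ contains the valid templates

$$
\exists r{>}0\,\langle\alpha\rangle r=0
\qquad\text{and}\qquad
\langle\alpha\rangle p(\mathbf x,r)\to\exists a\,\langle\alpha\rangle\big(p(\mathbf x,r)\land e(\mathbf x)=a\big).
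$$

Use the first once and the second once for each coordinate. This proves that, for $t=0$ and every $v$, some $r>0$ and some $z$ make the right side of the equivalence true. The left side then yields (P). ∎

## 6 Conclusions

Scalar differential ghosts suffice for algebraic invariants [12], but for the existence of solutions every ghost dimension adds deductive power. Uniqueness, local existence and real induction do not close the gap. Neither does any finite list of templates of rank one, because such templates cannot distinguish a solution that stops without reason from one that blows up in a coordinate they do not see.

Relating two systems removes the obstruction. Together with finitely many templates of rank at most one, the statement that two systems can run consecutively for a common positive time derives ghosts and adjoints in every dimension. This was proved for polynomial right-hand sides. Whether the same list suffices for right-hand sides with uninterpreted smooth functions is not settled here.

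## References

1. R. Bohrer, V. Rahli, I. Vukotic, M. Völp, A. Platzer. Formally verified differential dynamic logic. *CPP*, 2017.
2. J. Freitag, L. Jimenez, J. Nagloo. Special classes of functions. arXiv:2604.26187, 2026.
3. L. Henkin. Completeness in the theory of types. *J. Symb. Log.* 15, 1950.
4. N. M. Katz. On the calculation of some differential Galois groups. *Invent. Math.* 87, 1987.
5. C. Miller. Expansions of dense linear orders with the intermediate value property. *J. Symb. Log.* 66, 2001.
6. K. A. Nguyen. On $d$-solvability for linear differential equations. *J. Symb. Comput.* 44, 2009.
7. A. Platzer. The complete proof theory of hybrid systems. *LICS*, 2012.
8. A. Platzer. The structure of differential invariants and differential cut elimination. *Log. Methods Comput. Sci.* 8(4), 2012.
9. A. Platzer. A uniform substitution calculus for differential dynamic logic. *CADE*, 2015. Long version: arXiv:1503.01981.
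10. A. Platzer. A complete uniform substitution calculus for differential dynamic logic. *J. Autom. Reason.* 59, 2017.
11. A. Platzer, Y. K. Tan. Differential equation axiomatization: The impressive power of differential ghosts. *LICS*, 2018.
12. A. Platzer, Y. K. Tan. Differential equation invariance axiomatization. *J. ACM* 67(1), 2020.
13. M. van der Put, M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.
14. L. Qian, A. Platzer. Linear axiomatization of linear differential equations. arXiv:2610.28460, 2026.
15. M. Rosenlicht. The nonminimality of the differential closure. *Pacific J. Math.* 52, 1974.
16. M. F. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. *Amer. J. Math.* 107, 1985.
17. Y. K. Tan, A. Platzer. An axiomatic approach to existence and liveness for differential equations. *Formal Aspects Comput.* 33, 2021.
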